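# A half-space projection can slow the last iterate of an anchored extragradient algorithm by a power of $n$

Claude

*Autonomous unpublished manuscript*

**Abstract** Noinakorn, Wairojjana, Pakkaranang and Pholasa proposed two anchored inertial extragradient algorithms. The first projects twice onto the feasible set, and the second replaces one of these projections by a projection onto a half-space. We compare them for operators that are monotone on the feasible set and $L$-Lipschitz on the whole space. The step size is $\sigma/L$ with $0<\sigma<1$, the anchoring weights are $1/(n+2)$, and the inertial tolerances satisfy $\sum n^2\epsilon_n^2<\infty$.

For both algorithms, the best of the first $n$ residuals is $O(1/n)$. The last residual is $O(n^{-q})$ for all $q<1$ in the first algorithm, and for all $q<1-\sigma^2/2$ in the second. For each $\sigma$ we construct one infinite-dimensional problem on which the last residual of the second algorithm, run with zero inertia, is not $O(n^{-q})$ for any $q>1-\sigma^4/2$. Its feasible set is affine and its operator is skew along that set. In this class, $1-\sigma^4/2$ is the exact threshold.

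## 1 Introduction

Let $\mathcal D$ be a nonempty closed convex subset of a real Hilbert space $\mathcal X$, and let $\mathcal S:\mathcal X\to\mathcal X$. We consider the problem
$$\text{find }u^*\in\mathcal D\text{ with }\langle \mathcal S(u^*),y-u^*\rangle\ge0\quad\text{for all }y\in\mathcal D.\tag{VIP}$$

Korpelevich's extragradient method [12] projects twice onto $\mathcal D$ in each step. Censor, Gibali and Reich [5] showed that the second projection can be made onto a half-space when $\mathcal S$ is monotone on $\mathcal D$ and Lipschitz on $\mathcal X$. Kraikaew and Saejung [13] added a Halpern anchor to obtain strong convergence. Noinakorn et al. [17] combined an anchor with inertia, for operators pseudomonotone on $\mathcal D$. They call their two-projection method accelerated and offer a half-space version as a cheaper substitute. They give no rate for either.

For monotone problems, the last residual of the unanchored extragradient method has order $n^{-1/2}$ [3,8,9]. Anchoring gives the optimal order $1/n$ for nonexpansive maps [15] and for specially designed extragradient schemes [4,19]; see also [6,10]. Diakonikolas [7] obtains this order, up to a logarithm, from increasingly accurate resolvents. The algorithms of [17] instead anchor an unmodified extragradient step, whose relative error as a proximal step need not tend to zero. To our knowledge, the results above do not cover them. This leads to the following question:

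*Are the two algorithms of [17] accelerated, and does the half-space cost anything?*

We answer it for operators monotone on $\mathcal D$ and $L$-Lipschitz on $\mathcal X$, with step size $\sigma/L$ and the parameter condition (C4) below. Both algorithms attain order $1/n$ at their best iterate. Their last iterates differ: the first algorithm attains every exponent below $1$, while the second cannot guarantee any exponent above $1-\sigma^4/2$. We prove a matching upper bound for skew problems on affine sets. For general monotone problems, the worst-case exponent of the second algorithm lies between $1-\sigma^2/2$ and $1-\sigma^4/2$, and we do not determine it exactly. Both ends tend to $1/2$ as $\sigma\to1$.

Several tools are borrowed. The description of an extragradient step as an inexact proximal step comes from [16,18], and inequality (13) is a perturbed form of the residual monotonicity in [3]. Our averaging argument uses the transportation formula of [2], with geometric weights as in the multiplier method of [14]. Slow rotations were used as hard instances in [8].

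Section 2 collects preliminary facts. Section 3 proves the upper bounds and then the lower bound. Section 4 evaluates the exponents for common step sizes.

## 2 Background

For a closed convex set $C$, let $P_C$ be the metric projection and $N_C(y)$ the normal cone at $y\in C$. The residual of $y\in\mathcal D$ is
$$\mathcal R(y)=\operatorname{dist}\big(0,\mathcal S(y)+N_{\mathcal D}(y)\big).$$
For all vectors $t,u,x,y$ and every real quadratic form $\mathcal Q$,
$$\|t-x\|^2-\|u-x\|^2=2\langle t-u,y-x\rangle+\|t-y\|^2-\|u-y\|^2,\tag{1}$$
$$\mathcal Q((1-\kappa)x+\kappa y)=(1-\kappa)\mathcal Q(x)+\kappa\mathcal Q(y)-\kappa(1-\kappa)\mathcal Q(y-x).\tag{2}$$

**Lemma 2.1** [1] *The map $P_C$ is nonexpansive, and $y=P_C(x)$ if and only if $y\in C$ and $x-y\in N_C(y)$.*

In particular, the projections onto the closed balls of radii $\varrho,\varrho'\ge0$ about the origin satisfy
$$\|P_{B(\varrho)}x-P_{B(\varrho')}x'\|\le\|x-x'\|+|\varrho-\varrho'|.\tag{3}$$

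**Lemma 2.2** [11] *A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same Lipschitz constant.*

Throughout, $a_n=n+2$ and $\psi_n=1/a_n$. Fix $p\in(0,1)$ and numbers $D_n\in[0,B]$. For an integer $N\ge1$, a large integer $\ell$, and $1\le n\le N+1$, put
$$s_n=N-n+\ell,\qquad \mu_n=s_n^{-p},\qquad \kappa_n=\sqrt{p/s_n},\qquad m_n=\mu_n/\kappa_n.$$
Any fixed power of $s_n$ changes by a factor $1+O(\kappa_n^2)$ from $n$ to $n+1$. Unless limits are shown, sums containing $\mu_n$ run over $1\le n\le N$. Write
$$[f]^2=\sum\mu_na_n^2\|f_n\|^2,\qquad W=\sum\mu_na_n^2D_n^2.$$

We write $Z_1\preceq Z_2$ if, for every $\vartheta>0$ and every sufficiently large $\ell$, there is a constant $C$ with
$$Z_1\le Z_2+\vartheta W+CN^{1-p}\quad\text{for all }N.$$
Thus $W\preceq0$ implies $W\le CN^{1-p}$ for some fixed $\ell$. Also $\kappa_NW\preceq0$, and $CN^{(1-p)/2}W^{1/2}\preceq0$ even if $C$ depends on $\ell$. Since $\sum\mu_n\le N^{1-p}/(1-p)$, the Cauchy–Schwarz inequality gives $\sum\mu_na_nD_n\preceq0$.

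**Lemma 2.3** *For large $\ell$, the following hold.*

(i) *If $f_{n+1}=(1-\kappa_n)f_n+\kappa_nh_n$, then*
$$m_{N+1}\|f_{N+1}\|^2+\tfrac12\sum\mu_n\|f_n\|^2\le m_1\|f_1\|^2+2\sum\mu_n\|h_n\|^2.$$

(ii) *If $0\le J_{n+1}\le KD_n^2$ for $n\ge1$, with $K$ fixed, then $\sum_{n=2}^N\mu_na_n^2(J_n-J_{n+1})\preceq0$.*

*Proof* For (i), multiply $\|f_{n+1}\|^2\le(1-\kappa_n)\|f_n\|^2+\kappa_n\|h_n\|^2$ by $m_{n+1}\le(1+\kappa_n/2)m_n$ and sum.

For (ii), we have $\mu_{n+1}a_{n+1}^2-\mu_na_n^2\le\mu_n(a_n^2/\ell+6a_n)$ when $n<N$. Summation by parts bounds the sum by $K(9B^2+W/\ell+6B\sum\mu_na_nD_n)$. ∎

## 3 Main results

The algorithms of [17], with $\psi_n=1/(n+2)$, are as follows.

> **Algorithms 1 and 2**
>
> **Step 0.** Take $u_0,u_1\in\mathcal D$, $\alpha>0$ and $\tau=\sigma/L$ with $0<\sigma<1$.
>
> **Step 1.** Choose $\alpha_n\in[0,\alpha/2]$ with $\alpha_n\|u_n-u_{n-1}\|\le\epsilon_n$, and set
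> $$t_n=(1-\psi_n)\big(u_n+\alpha_n(u_n-u_{n-1})\big).$$
>
> **Step 2.** Set $y_n=P_{\mathcal D}(t_n-\tau\mathcal S(t_n))$ and $\nu_n=t_n-\tau\mathcal S(t_n)-y_n$.
>
> **Step 3.** Algorithm 1 sets $u_{n+1}=P_{\mathcal D}(t_n-\tau\mathcal S(y_n))$. Algorithm 2 sets $u_{n+1}=P_{\mathcal X_n}(t_n-\tau\mathcal S(y_n))$, where $\mathcal X_n=\{x:\langle\nu_n,x-y_n\rangle\le0\}$.

We omit the stopping test $t_n=y_n$ and impose these conditions:

- **(C1)** Problem (VIP) has a solution $u^*$.
- **(C2)** $\mathcal S$ is monotone on $\mathcal D$.
- **(C3)** $\mathcal S$ is $L$-Lipschitz on $\mathcal X$.
- **(C4)** $\psi_n=1/(n+2)$ and $\sum_{n\ge1}a_n^2\epsilon_n^2<\infty$.

For example, (C4) allows $\epsilon_n=(n+1)^{-2}$. Let $R$ be an upper bound for $\|u_1\|$, $\|u^*\|$ and $(\sum_{n\ge1} a_n^2\epsilon_n^2)^{1/2}$. Put $F=\tau\mathcal S$ and
$$r_n=t_n-y_n,\qquad e_n=u_{n+1}-y_n,\qquad v_n=t_n-u_{n+1}=r_n-e_n.\tag{4}$$
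The error monitored in [17] is $D_n=\|r_n\|$. It controls the residual, since
$$\tau\mathcal R(y_n)\le\|F(y_n)+\nu_n\|\le2D_n.\tag{5}$$

We call a problem *skew* if $\mathcal D=u^*+E$ for a closed subspace $E$, and $P_EF(u)=A(u-u^*)$ on $\mathcal D$ for a bounded skew-adjoint operator $A$ on $E$.

**Lemma 3.1** *Under (C1)–(C4), for either algorithm there are numbers $\chi_n\ge0$ such that*
$$\langle v_i-v_j,y_i-y_j\rangle\ge-\chi_i-\chi_j\quad(i,j\ge1)\tag{6}$$
*and $\|e_n\|^2+2\chi_n\le\sigma^2D_n^2$. In Algorithm 2, $\chi_n=0$. In Algorithm 1, $\|e_n\|^2+2\chi_n\le2D_n\|e_n\|$. Moreover, for some $B=B(\sigma,R)$,*
$$\begin{gathered}\|t_n\|,\|y_n\|,\|u_n\|,D_n\le B,\qquad \sum_{k=1}^na_kD_k^2\le B^2n,\\ \sum_{k\ge1}a_k^2\|t_k-(1-\psi_k)u_k\|^2\le B^2.\end{gathered}\tag{7}$$

*Proof* Let $\xi_n=v_n-F(y_n)$. In Algorithm 2, $\xi_n$ is a nonnegative multiple of $\nu_n\in N_{\mathcal D}(y_n)$. Since $y_n=P_{\mathcal X_n}(t_n-F(t_n))$, we also have $\|e_n\|\le\sigma D_n$.

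In Algorithm 1, $\xi_n\in N_{\mathcal D}(u_{n+1})$. Put $\chi_n=\langle\xi_n,e_n\rangle\ge0$. Since $\langle\nu_n,e_n\rangle\le0$,
$$\chi_n\le\langle\xi_n-\nu_n,e_n\rangle=\langle F(t_n)-F(y_n)-e_n,e_n\rangle\le\sigma D_n\|e_n\|-\|e_n\|^2.$$
This gives both bounds on $\|e_n\|^2+2\chi_n$.

In either case, $\langle\xi_n,x-y_n\rangle\le\chi_n$ for $x\in\mathcal D$. By (C1) and (C2), we obtain (6) and $\langle v_n,y_n-u^*\rangle\ge-\chi_n$. Identity (1) now gives
$$\|u_{n+1}-u^*\|^2\le\|t_n-u^*\|^2-(1-\sigma^2)D_n^2.$$
Step 1 gives $\|t_n-(1-\psi_n)u_n\|\le\epsilon_n\le R\psi_n$, and hence
$$\|t_n-u^*\|^2\le(1-\psi_n)\|u_n-u^*\|^2+4R^2\psi_n.$$
By induction, $u_n$ and $t_n$ stay within $2R$ of $u^*$, so $D_n$ and $y_n$ are bounded too. Multiplying the last two inequalities by $a_n$ and summing gives $(1-\sigma^2)\sum_{k\le n}a_kD_k^2\le16R^2n$. ∎

The next lemma is the main estimate. We state it for arbitrary sequences because it will also be applied to a component of the iterates.

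**Lemma 3.2** *Let $t_n,y_n,u_n$ be vectors and $\chi_n,D_n$ nonnegative numbers. With the notation (4), assume (6), (7), $\|r_n\|\le D_n$ and $\|e_n\|^2+2\chi_n\le D_n^2$. Then, for every $p\in(0,1)$,*
$$(1-p)[r]^2\preceq[e]^2+2\sum\mu_na_n^2\chi_n.$$
*The constants implicit in $\preceq$ depend on the sequences only through $B$.*

*Proof* Constants in $O(\cdot)$ depend only on $p$, while $C$ may also depend on $B$ and $\ell$. Put
$$T_n=a_nt_n,\quad Y_n=a_ny_n,\quad V_n=a_nv_n,\quad\rho_n=a_nr_n,\quad H_n=a_n(\langle v_n,y_n\rangle+\chi_n).$$
By (7), $T_{n+1}=T_n-V_n+\delta_n$ with $\sum_{n\ge1}\|\delta_n\|^2\le B^2$. For any sequence $f_n$, define
$$\bar f_1=0,\qquad \bar f_{n+1}=(1-\kappa_n)\bar f_n+\kappa_nf_n,\qquad\tilde f_n=f_n-\bar f_n.$$

**Step 1: averaging the monotonicity inequality.** We have $\bar f_n=\sum_{i<n}c_if_i$, with weights $c_i\ge0$ independent of $f$. By (6),
$$\Gamma_n:=\bar a_n\bar H_n-\langle\bar V_n,\bar Y_n\rangle=\tfrac12\sum_{i,j<n}c_ic_ja_ia_j\big(\langle v_i-v_j,y_i-y_j\rangle+\chi_i+\chi_j\big)\ge0.$$
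Apply (2) to the quadratic form $(a,H,V,Y)\mapsto aH-\langle V,Y\rangle$. This gives
$$\mu_n\Big(\langle\tilde V_n,\tilde Y_n\rangle-\tilde a_n\tilde H_n+\frac{a_n^2\chi_n}{1-\kappa_n}\Big)=\frac{m_n}{1-\kappa_n}\Gamma_{n+1}-m_n\Gamma_n.$$
For large $\ell$, we have $m_n/(1-\kappa_n)\ge m_{n+1}$. Summing, with $\Gamma_1=0$ and $\chi_n\le D_n^2$, we obtain
$$\sum\mu_n\tilde a_n\tilde H_n\preceq\sum\mu_n\langle\tilde V_n,\tilde Y_n\rangle+\sum\mu_na_n^2\chi_n.\tag{8}$$

**Step 2: a Lyapunov function.** Put $w_n=\bar V_n$ and $z_n=T_n-\bar Y_n+w_n/\kappa_n$. Then $w_1=0$, $z_1=T_1$ and $\tilde Y_n=z_n-\rho_n-w_n/\kappa_n$. The definitions give
$$\begin{aligned}w_{n+1}-w_n&=\kappa_n(V_n-w_n),\\ z_{n+1}-z_n&=\kappa_n(\rho_n-z_n)-(\kappa_n^{-1}-\kappa_{n+1}^{-1})w_{n+1}+\delta_n,\end{aligned}\tag{9}$$
where
$$0\le\kappa_n^{-1}-\kappa_{n+1}^{-1}=\frac{\kappa_n}{2p}\big(1+O(\kappa_n^2)\big)\le\frac{\kappa_n}p.$$
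Let $\Sigma_n=a_nD_n+\|w_n\|+\|z_n\|+\|\delta_n\|/\kappa_n$. Since $\mu_n\kappa_n^{-2}=s_n^{1-p}/p$, Lemma 2.3(i), applied to $w_n$ and then to $z_n$, yields
$$\sum\mu_n\|\delta_n\|^2/\kappa_n^2\le CN^{1-p},\qquad\sum\mu_n\Sigma_n^2\le O(W)+CN^{1-p}.\tag{10}$$

Define
$$\mathcal P_n=\mu_n\kappa_n^{-2}\|w_n\|^2+m_n\big(\|w_n\|^2-2\langle w_n,z_n\rangle+2p\|z_n\|^2\big).$$
Then $\mathcal P_1\le CN^{1-p}$, and $\mathcal P_{N+1}\ge0$ once $\kappa_{N+1}\le2p$. The increment of $\mu_n\kappa_n^{-2}$ is $-\frac{1-p}p\mu_n(1+O(\kappa_n^2))$. Expanding with (9), and omitting the index $n$ on the right, we find
$$\begin{aligned}\frac{\mathcal P_{n+1}-\mathcal P_n}{\mu_n}={}&\frac2\kappa\langle w,V-w\rangle+\|V-w\|^2-\frac{1-p}p\|w\|^2+2\langle w-z,V-w\rangle\\&+2\Big\langle2pz-w,\ \rho-z-\frac w{2p}\Big\rangle+O\Big(\kappa\Sigma^2+\frac{\Sigma\|\delta\|}\kappa\Big).\end{aligned}$$
Add $2\langle\tilde V,\tilde Y\rangle=2\langle V-w,z-\rho-w/\kappa\rangle$. The explicit terms then sum to
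$$\|V-\rho\|^2-(1-p)\|\rho\|^2-p\|\rho-2z\|^2.$$
Here $V_n-\rho_n=-a_ne_n$. By (10) and the Cauchy–Schwarz inequality, the $\mu_n$-weighted sum of the error terms is $\preceq0$. Therefore
$$2\sum\mu_n\langle\tilde V_n,\tilde Y_n\rangle\preceq[e]^2-(1-p)[r]^2.\tag{11}$$

**Step 3: the contribution of the anchor.** By (8) and (11), it remains to prove $|\sum\mu_n\tilde a_n\tilde H_n|\preceq0$.

Let $\pi_n=\prod_{k<n}(1-\kappa_k)$ and $\zeta_n=\tilde a_n-\kappa_n^{-1}$. From $\tilde a_1=3$ and $\tilde a_{n+1}=(1-\kappa_n)\tilde a_n+1$, we get
$$\zeta_{n+1}=(1-\kappa_n)\zeta_n+\kappa_n^{-1}-\kappa_{n+1}^{-1},\qquad-\pi_n/\kappa_1\le\zeta_n\le3/p.$$
Also $0\le\tilde a_n=O(1/\kappa_n)$ and $\tilde a_{n+1}-\tilde a_n=-\kappa_n\zeta_n$. Hence
$$|m_{n+1}\tilde a_{n+1}-m_n\tilde a_n|\le C\mu_n(1+\pi_n/\kappa_1).$$
Since $\mu_n\tilde H_n=m_n(\bar H_{n+1}-\bar H_n)$, summation by parts gives
$$\Big|\sum\mu_n\tilde a_n\tilde H_n\Big|\le C|\bar H_{N+1}|+C\sum\mu_n|\bar H_n|+\frac C{\kappa_1}\sum\mu_n\pi_n|\bar H_{n+1}|.\tag{12}$$
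We have $|H_n|\le3Ba_nD_n$. By Lemma 2.3(i), the first two terms are at most $CN^{(1-p)/2}W^{1/2}$.

For the last term, identity (1) gives
$$2H_i=a_i(\|t_i\|^2-\|u_{i+1}\|^2)+a_i(\|e_i\|^2+2\chi_i-\|r_i\|^2).$$
By (7), $a_i\|u_{i+1}\|^2-a_{i+1}\|t_{i+1}\|^2$ is bounded, and so $|\sum_{i\le n}H_i|\le Cn$. The weights defining $\bar H_{n+1}$ increase with $i$, and the last is $\kappa_n$. Abel summation therefore gives $|\bar H_{n+1}|\le Cn\kappa_n$.

For large $\ell$, we have $\mu_n\kappa_n\pi_n\le\mu_1\kappa_1(1-\kappa_1/2)^{n-1}$. The last term of (12) is thus at most $C\mu_1/\kappa_1^2\le CN^{1-p}$. ∎

**Theorem 3.3** *Assume (C1)–(C4). Both algorithms satisfy*
$$\sum_{n=1}^Nn^2D_n^2\le C(\sigma,R)\,N,\qquad\text{and hence}\qquad\min_{n\le N}D_n=O(1/N).$$
*Moreover, $D_n\le C(\sigma,R,q)\,n^{-q}$ in each of the following cases:*

(i) *Algorithm 1 and $q<1$;*

(ii) *Algorithm 2 and $q<1-\sigma^2/2$;*

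(iii) *Algorithm 2, a skew problem, and $q<1-\sigma^4/2$.*

*Proof* We may assume $q>1/2$. Put $p=2q-1$. It suffices to prove $W\preceq0$, which gives $W\le CN^{1-p}$ for a fixed $\ell$. The last term of $W$ then gives $D_N\le CN^{-q}$. The bound $\mu_n\ge(N+\ell)^{-p}$ gives the first assertion.

**Case (i).** Keep $\xi_n$ from Lemma 3.1. For $n\ge2$, put $g_n=F(u_n)+\xi_{n-1}$ and $b_n=u_n-t_n$, so that $\|b_n\|\le C\psi_n$. The four quantities
$$\langle F(u_{n+1})-F(u_n),u_{n+1}-u_n\rangle,\quad\langle\xi_n,u_{n+1}-u_n\rangle,\quad\langle\xi_{n-1},u_n-y_n\rangle,\quad-\langle\nu_n,e_n\rangle$$
are nonnegative. Adding them gives
$$0\le-\langle g_{n+1},v_n+b_n\rangle+\langle g_n,r_n+b_n\rangle-\langle r_n+F(u_n)-F(t_n),e_n\rangle.$$
We have $\|g_{n+1}-v_n\|\le\sigma\|e_n\|$, and consequently $\|g_{n+1}-g_n\|\le2\|e_n\|+\|g_n-r_n\|$. Expanding the inner products, we obtain
$$\begin{aligned}\|g_{n+1}\|^2&\le\|g_n\|^2-\|g_n-r_n\|^2-(1-\sigma^2)\|e_n\|^2+2\|b_n\|\big(3\|e_n\|+\|g_n-r_n\|\big)\\&\le\|g_n\|^2-\tfrac12(1-\sigma^2)\|e_n\|^2+C\psi_n^2.\end{aligned}\tag{13}$$
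Since $\|g_{n+1}\|\le3D_n$, Lemma 2.3(ii) gives $[e]^2\preceq0$. Lemmas 3.1 and 3.2, followed by Young's inequality, give $(1-p)W\preceq2[e]W^{1/2}\preceq0$.

**Case (ii).** Lemmas 3.1 and 3.2 give $(1-p-\sigma^2)W\preceq0$, and $p<1-\sigma^2$.

**Case (iii).** Fix $\theta\in(0,1)$ with $2\theta<(1-p-\sigma^4)(1-\sigma^2)$. Let $E'\subset E$ be the spectral subspace of $A^*A$ for $[0,\theta^2]$; it reduces $A$. A prime denotes the component in $E'$, and a double prime denotes the component in $\mathcal X\ominus E'$.

Since $\xi_n\in E^\perp$, we have $P_Ev_n=A(y_n-u^*)$. The primed sequences therefore satisfy Lemma 3.2 with $\chi_n=0$ and the same $D_n$. Thus
$$(1-p)[r']^2\preceq[e']^2.\tag{14}$$

Next, $\langle v_n'',(y_n-u^*)''\rangle=0$ and $\|(y_n-u^*)''\|\le2D_n/\theta$. Both $(t_n-u^*)''$ and $(u_{n+1}-u^*)''$ therefore have norm at most $(1+2/\theta)D_n$. With $J_n=\|(u_n-u^*)''\|^2$, identity (1) gives
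$$\|r_n''\|^2-\|e_n''\|^2=\|(t_n-u^*)''\|^2-J_{n+1}\le J_n-J_{n+1}+C\psi_nD_n.$$
By Lemma 2.3(ii), $[r'']^2\preceq[e'']^2$. Combining this with $[e]^2\le\sigma^2[r]^2$ gives
$$[e']^2+(1-\sigma^2)[r'']^2\preceq\sigma^2[r']^2.\tag{15}$$

Finally, $e_n'=(F(t_n)-F(P_{\mathcal D}t_n))'+Ar_n'$. Hence $\|e_n'\|\le\sigma\|r_n''\|+\theta\|r_n'\|$, and
$$[e']^2\le\sigma^2[r'']^2+2\theta W.\tag{16}$$
Adding $\sigma^2$ times (15) to $1-\sigma^2$ times (16) gives $[e']^2\preceq\sigma^4[r']^2+2\theta W$. Inequality (15) also gives $(1-\sigma^2)W\preceq[r']^2$. Together with (14), these yield
$$(1-p-\sigma^4)(1-\sigma^2)W\preceq2\theta W.$$
By the choice of $\theta$, we conclude that $W\preceq0$. ∎

We turn to the lower bound. Algorithm 2 can leave its iterate outside $\mathcal D$ by a fixed fraction of the previous residual. The operator can turn this displacement into a perturbation along $\mathcal D$. Each of the two conversions costs a factor $\sigma$. The next lemma uses such perturbations to move energy from slow rotations to fast ones.

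**Lemma 3.4** *Let $\beta,\eta\in(0,1)$ and $0<\gamma<\beta^2$. There is $c>0$ with the following property. For every large $M$ there are a separable real Hilbert space $E$, a skew-adjoint operator $A$ with $\|A\|\le\eta$, and vectors $x_n,r_n,\phi_n\in E$, with $r_0=0$, such that for $1\le n,m\le M$:*

(a) *$r_n=Ax_n+\phi_n$ and $(1+\psi_n)x_{n+1}=x_n-A(x_n-r_n)$;*

(b) *$\|x_n\|\le\eta\sqrt{\psi_n}$ and $\|r_n\|\le\eta\sqrt{\psi_{n+1}}$;*

(c) *$\|\phi_n\|\le\beta\|r_{n-1}\|+\eta\psi_n$;*

(d) *$\|\phi_n-\phi_m\|^2\le\eta^2(\|x_n-x_m\|^2+|\psi_n-\psi_m|^2)$;*

(e) *$\|A(x_M-r_M)\|\ge cM^{-1+\gamma/2}$.*

*Proof* Here $C$ depends only on $\gamma$. We choose a large integer $\ell$ and then a small $\delta>0$, both independent of $M\ge\ell$. Put
$$N=M+\ell,\qquad s_n=N-n,\qquad\theta_0=2\ell^{-1/2}\le\eta,\qquad c_0=\delta N^{-1+\gamma/2}.$$
Let $E=L^2([N^{-1/2},\theta_0],d\theta/\theta;\mathbb C)$, regarded as a real space, and let $A$ be multiplication by $i\theta$. For $1\le n\le M+1$, define
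$$b_n(\theta)=c_0\theta^\gamma(1-i\theta)^{-s_n},\qquad x_n(\theta)=\theta^{-1}(1-\gamma+s_n\theta^2)\,b_n(\theta).$$
Direct substitution gives
$$x_n-x_{n+1}=A(x_n-ib_{n+1}),\qquad ib_{n+1}-Ax_n=i(\gamma-s_n\theta^2-i\theta)b_n.\tag{17}$$
For $1\le n\le M$, set
$$f_n=A^{-1}x_{n+1},\qquad r_n=ib_{n+1}+\psi_nf_n,\qquad\phi_n=r_n-Ax_n.$$
Then (a) holds.

*Proof of (b).* Bernoulli's inequality gives $(1+\theta^2)^{s/2}\ge1+s\theta^2/2$ for $s\ge2$. Hence $|x_n(\theta)|\le2c_0\theta^{\gamma-1}$, and
$$\|x_n\|+\|b_n\|\le C\delta N^{-1/2},\qquad\|f_n\|\le C\delta,\qquad\|b_n\|\le Cc_0s_n^{-\gamma/2}.\tag{18}$$
Since $1/N\le\psi_{M+1}$, this proves (b) for small $\delta$.

*Proof of (c).* Normalize $\theta^{2\gamma-1}(1+\theta^2)^{-s}d\theta$ to a probability measure on $(0,\infty)$. By the beta integral, the means of $\theta^2$ and $\theta^4$ are
$$\frac\gamma{s-\gamma-1}\qquad\text{and}\qquad\frac{\gamma(\gamma+1)}{(s-\gamma-1)(s-\gamma-2)}.$$
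The mean of $(\gamma-s\theta^2)^2+\theta^2$ therefore tends to $\gamma<\beta^2$ as $s\to\infty$. Extend $b_n$ to $(0,\infty)$ by its formula. For large $\ell$ and $n\le M$, we get
$$\int_0^\infty\big((\gamma-s_n\theta^2)^2+\theta^2-\beta^2\big)|b_n(\theta)|^2\,\frac{d\theta}\theta\le0.$$
The integrand is positive for $\theta>\theta_0$. The integral over $(0,N^{-1/2})$ is at least $-\delta^2/(2\gamma N^2)$. By (17),
$$\|ib_{n+1}-Ax_n\|\le\beta\|b_n\|+C\delta/N.$$
By (18), $\|b_n\|\le\|r_{n-1}\|+C\delta\psi_n$, including for $n=1$. This proves (c) for small $\delta$.

*Proof of (d).* Let $n<m$, $j=m-n$ and $s=s_m$. The quotient $x_n(\theta)/x_m(\theta)$ has argument $j\arctan\theta$, so
$$|x_n(\theta)-x_m(\theta)|\ge|x_m(\theta)|\,|\sin(j\arctan\theta)|.$$
The interval $I_s=[s^{-1/2},2s^{-1/2}]$ lies in $[N^{-1/2},\theta_0]$, and on it
$$|x_m(\theta)|\ge e^{-2}c_0\theta^{\gamma-1}.\tag{19}$$
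The mean of $\sin^2$ on an interval of length $h$ is at least an absolute constant times $\min\{1,h^2\}$. Integrating over $I_s$ and using (18), we obtain
$$\min\{\sqrt s,j\}\,\|b_m\|\le C\|x_n-x_m\|.$$
Now
$$b_n-b_m=\frac{\theta(x_n-x_m)-j\theta^2b_m}{1-\gamma+s_n\theta^2}.$$
The coefficient of $b_m$ has modulus at most $j/(s+j)\le s^{-1/2}\min\{\sqrt s,j\}$. It follows that
$$\|b_{n+1}-b_{m+1}\|\le2\|b_n-b_m\|\le C\theta_0\|x_n-x_m\|.$$

By (17), $f_n=A^{-1}x_n-x_n+ib_{n+1}$, and $f_n-f_{n-1}=ib_{n+1}-x_n$ for $n\ge2$. Therefore
$$\|f_n-f_m\|\le C\min\big\{\sqrt N\,\|x_n-x_m\|,\ \delta j/\sqrt N\big\}.$$
Use the first bound if $\psi_n\sqrt N\le\theta_0$. Otherwise use the second, together with $j\psi_n\psi_m=\psi_n-\psi_m$. In either case,
$$\psi_m\|f_n-f_m\|\le C\theta_0\|x_n-x_m\|+C\delta\theta_0^{-1}(\psi_n-\psi_m).$$
Since $\phi_n=ib_{n+1}-Ax_n+\psi_nf_n$ and $\|f_n\|\le C\delta$, a bound of the same form holds for $\|\phi_n-\phi_m\|$. Taking $\ell$ large and then $\delta$ small proves (d).

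*Proof of (e).* By (a), $A(x_M-r_M)=x_M-(1+\psi_M)x_{M+1}$. Its pointwise modulus is at least
$$|x_M(\theta)|\sin(\arctan\theta)\ge\theta|x_M(\theta)|/2.$$
Integrate over $I_\ell$, using (19) and $N\le2M$. ∎

**Theorem 3.5** *Let $L>0$ and $\sigma\in(0,1)$. In a separable Hilbert space there is a skew problem satisfying (C1)–(C3), with $\mathcal S$ sequentially weakly continuous, and there are starting points $u_0=u_1\in\mathcal D$ with the following property. Algorithm 2 with $\tau=\sigma/L$, $\psi_n=1/(n+2)$ and $\alpha_n=0$ never has $t_n=y_n$, and*
$$\limsup_{n\to\infty}n^q\,\mathcal R(y_n)=\limsup_{n\to\infty}n^qD_n=\infty\qquad\text{for every }q>1-\sigma^4/2.$$

*Proof* **The problem.** For $k\ge1$, choose $0<\sigma_k<\sigma$ and $0<\gamma_k<\sigma_k^4$ with $\gamma_k\to\sigma^4$. Choose $\eta_k>0$ with
$$(\sigma_k+2\eta_k)^2+49\cdot2^k\eta_k^2\le\sigma^2.\tag{20}$$
Apply Lemma 3.4 with $(\beta,\eta,\gamma)=(\sigma_k^2,\eta_k,\gamma_k)$. Take increasing horizons $M_k$ so large that the constants in (e) satisfy $c_k\ge M_k^{-1/k}$. Denote the resulting objects by $E_k,A_k,x_n^k,r_n^k,\phi_n^k$.

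Let $P_k$ be the orthogonal projection of $E_k$ onto the finite-dimensional span of these vectors. By (d) and Lemma 2.2, there is an $\eta_k$-Lipschitz map $G_k:\mathbb R\times P_kE_k\to P_kE_k$ with $G_k(\psi_n,x_n^k)=\phi_n^k$ for $n\le M_k$.

Let $\mathcal X=\mathbb R^3\oplus\bigoplus_k(E_k\oplus E_k)$, with points $u=(\omega_1,\omega_2,\omega_3;(x^k,z^k)_k)$. Define
$$\begin{aligned}\mathcal D&=\{u:\omega_2=1,\ \omega_3=0,\ z^k=0\text{ for all }k\},\\ \varrho_k(u)&=\sigma_k\|P_kz^k\|+6\eta_k|1-\omega_2|,\\ \Phi_k(u)&=P_{B(\varrho_k(u))}\,G_k(\omega_1,P_kx^k),\\ F(u)&=\big(0,0,K;\ (A_kx^k+\Phi_k(u),\ \sigma_kx^k)_k\big),\end{aligned}$$
and put $\mathcal S=F/\tau$. The constant $K>0$ is chosen below.

For two points, let $d_0$ be their distance in $\mathbb R^3$ and $d_k$ their distance in the $k$th block. By (3), (20) and the Cauchy–Schwarz inequality, the $k$th blocks of their images differ by at most
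$$(\sigma_k+2\eta_k)d_k+7\eta_kd_0\le\sigma\big(d_k^2+2^{-k}d_0^2\big)^{1/2}.$$
All these blocks vanish at $u^*=(0,1,0;0)$. Thus $F$ is well defined and $\sigma$-Lipschitz.

On $\mathcal D$, every $\Phi_k$ vanishes. Hence $u^*$ is a solution and the problem is skew, so (C1)–(C3) hold. Each $\Phi_k$ is a continuous function of finitely many bounded linear functionals. Since $F$ is bounded on bounded sets, it is sequentially weakly continuous.

**The half-space step.** Start from
$$u_0=u_1=\big(\tfrac12,1,0;\ (\tfrac32x_1^k,0)_k\big)\in\mathcal D.$$
By (b) and (20), $\|u_1\|\le2$. Since $\alpha_n=0$, the orbit does not depend on $\epsilon_n$, and our upper bounds apply with $R=2$. Lemma 3.1 and Theorem 3.3 give $\|t_n\|\le C_*$ and $D_n\le C_*\sqrt{\psi_n}$, where $C_*$ is independent of $K$.

Take $K=5C_*$. The third coordinate of $\nu_n$ shows that $\|\nu_n\|\ge4C_*$. For $\Delta_n=F(t_n)-F(y_n)$, we have $\|\Delta_n\|<\|\nu_n\|$. Thus $t_n-F(y_n)=y_n+\nu_n+\Delta_n$ lies outside $\mathcal X_n$, and
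$$u_{n+1}=y_n+\Delta_n-\lambda_n\nu_n,\qquad\lambda_n=\frac{\langle\Delta_n,\nu_n\rangle}{\|\nu_n\|^2},\qquad|\lambda_n|\le\tfrac14\sqrt{\psi_n}.\tag{21}$$
The vector $\nu_n$ has no $\omega_1$- or $x^k$-components.

**The orbit.** We use the identities $(1-\psi_{n+1})\psi_n=\psi_{n+1}$ and $(1-\psi_{n+1})(1+\psi_n)=1$. By (21), the first coordinate of $t_n$ is $\psi_n$. Write its second coordinate as $1-h_n\psi_n$. Then $h_1=1$ and $h_{n+1}=1-\lambda_nh_n$, so $1/2\le h_n\le2$. In particular, $t_n\notin\mathcal D$ and $t_n\ne y_n$.

Fix $k$ and drop the superscript $k$. Let $z_n$ be the $z$-component of $t_n$. We claim that, for $n\le M_k$, the $x$-component of $t_n$ is $x_n$ and
$$\|z_n-\sigma_kr_{n-1}\|\le2\eta_k\psi_n.\tag{22}$$
Here $r_n$ denotes the vector from Lemma 3.4.

The claim holds for $n=1$. If it holds for $n$, then by (c),
$$\varrho_k(t_n)\ge\sigma_k^2\|r_{n-1}\|-2\eta_k\psi_n+3\eta_k\psi_n\ge\|\phi_n\|.$$
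Hence $\Phi_k(t_n)=\phi_n$. By (a) and (21), the $x$-components of $y_n$ and $t_{n+1}$ are $x_n-r_n$ and $x_{n+1}$. Moreover,
$$z_{n+1}=(1-\psi_{n+1})\big(\sigma_kr_n-\lambda_n(z_n-\sigma_kx_n)\big).$$
By (b) and (22), $\|z_n-\sigma_kx_n\|\le4\eta_k\sqrt{\psi_n}$. Therefore
$$\|z_{n+1}-\sigma_kr_n\|\le\eta_k\psi_{n+1}+(1-\psi_{n+1})\eta_k\psi_n=2\eta_k\psi_{n+1},$$
which completes the induction.

Since $\mathcal D$ is affine, $\tau\mathcal R(y)$ is the norm of the component of $F(y)$ along $\mathcal D$. By (e),
$$\tau\mathcal R(y_{M_k})\ge\|A_k(x_{M_k}^k-r_{M_k}^k)\|\ge M_k^{-1+\gamma_k/2-1/k}.$$
Let $k\to\infty$ and use (5). ∎

**Remark 3.6** This problem satisfies conditions (S1)–(S4) of [17]. The choice $\alpha_n=0$ is admissible there for all $\alpha$ and $\epsilon_n$. Thus, with $\psi_n=1/(n+2)$, no last-iterate exponent above $1-\sigma^4/2$ can be proved for Algorithm 2 under those hypotheses. On the same problem, Algorithm 1 attains every exponent below $1$ under (C4).

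## 4 Numerical illustrations

Table 1 evaluates the thresholds in Theorems 3.3 and 3.5, rounded to three decimals. Its entries come from the formulas, not from experiments. The step sizes $0.7/L$ and $0.8/L$ are those used in [17].

**Table 1** Last-iterate exponents under (C1)–(C4)

| $\sigma=\tau L$ | Algorithm 1: guaranteed below | Algorithm 2: guaranteed below | Algorithm 2: can fail above (exact for skew problems) |
|---|---|---|---|
| 0.50 | 1 | 0.875 | 0.969 |
| 0.70 | 1 | 0.755 | 0.880 |
| 0.80 | 1 | 0.680 | 0.795 |
| 0.90 | 1 | 0.595 | 0.672 |
| 0.99 | 1 | 0.510 | 0.520 |

The loss affects runs that return the last iterate after a fixed number of steps. A run that stops as soon as $D_n\le\varepsilon$ needs only $O(1/\varepsilon)$ steps with either algorithm, by Theorem 3.3.

Three questions are not settled here: the exact exponent of Algorithm 2 for general monotone problems, whether it suffers a polynomial loss when $\mathcal S$ is monotone on all of $\mathcal X$, and whether Algorithm 1 attains the endpoint $q=1$.
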